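# Similarity Judgements and the Optimality of Learning by Doing

Claude

*Autonomous unpublished manuscript*

Keywords: decision theory, learning by doing, similarity, nearest neighbor rule, exchangeability, learning curves

**Abstract**

This paper asks when it is an optimal Bayesian procedure to repeat the action that was correct in the most similar past case. Choices are binary, all mistakes cost the same, feedback is exact, and events are drawn independently from a convex body with a density bounded above and below. For beliefs that are continuous in probability, we determine exactly when some similarity measure makes the procedure optimal. The correct action must depend on a single index on a circle, and must switch at a random number of uniformly placed points. In addition, either that number is even or the index is confined to a semicircle.

For Euclidean similarity in two or more dimensions no continuity is needed. Unless the individual is sure that one action is correct almost everywhere, the procedure is strictly suboptimal whenever she has three or more past cases. If its error rate follows the same power law overall and away from the boundary of the event space, then a fixed fraction of its mistakes are avoidable.

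## 1 Introduction

Agatha Christie's Miss Marple solves murders by being reminded of somebody. Shown a suspect, she recalls the inhabitant of her village whom he most resembles, and expects him to behave in the same way. A lifetime of other observations is set aside. Is there any view of human nature under which this method loses nothing? This paper shows that, among continuous beliefs, there is such a view only if people differ along a single dimension.

The question comes from MacLeod (2003). In his model with finitely many events, costly planning can make learning by doing an optimal Bayesian procedure: the individual waits for an event to occur, and afterwards repeats the response that proved correct (his Propositions 2, 4 and 6). With a continuum of events nothing recurs, and so he has her copy from the most similar past event. Here he proves convergence to correct behavior (his Proposition 8), but makes no claim of optimality, and remarks that the existence of an optimal similarity measure cannot be established. We ask which beliefs would restore the optimality found in the finite model.

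The first result answers this question for all continuous beliefs and all similarity measures. The individual must believe that events matter only through one index, and that the correct action switches at points scattered uniformly along it. The number of switches may be uncertain, but its distribution is restricted in a way that we determine exactly. Neither the index nor the uniformity is assumed. Both follow from the requirement that one precedent is always enough.

Exact optimality is demanding, and so one also wants to know how much is lost when it fails. The second result concerns the Euclidean measure used by MacLeod, in two or more dimensions. It is an inequality, valid for every belief, that bounds the rule's error rate away from the boundary by a weighted sum of its future *avoidable* errors, up to a rapidly vanishing remainder.

Much of the theory of the nearest neighbor rule compares its long run performance with that of someone who knows the truth (Cover and Hart (1967), Devroye, Györfi, and Lugosi (1996), Dasgupta and So (2024)). Our benchmark is a Bayesian with the same finite experience. The closest work is Baxter and Bartlett (1998), who show that, given a prior, the best distance for the rule is the probability that two events call for different actions. This identifies the best rule among those that copy one case. We ask when that rule is best among all rules. Breuel (2007) shows, in a model with noisy labels, that knowledge of such a distance can be put to better use than nearest neighbor classification. Cucala, Marin, Robert, and Titterington (2009) explain why a popular formula for nearest neighbor probabilities is generally incompatible with any joint distribution. Here no formula is imposed, and only the choices have to be rationalized. To our knowledge, neither the classification nor the inequality has appeared before.[1]

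Section 2 sets out the model. Section 3 classifies the beliefs that admit an optimal similarity measure, and section 4 relates the loss from Euclidean similarity to the learning curve. Section 5 discusses the scope of the results. The two longer proofs are in the appendix.

[1] It is familiar that Markov beliefs on a line make only adjacent observations relevant. See Callander (2011) and Bardhi (2024) for economic applications. Deducing a prior from the information that a predictor ignores goes back to Johnson's characterization of the Dirichlet distribution (Zabell (1982)). The passage from exchangeable increments to uniformly scattered points, used in one step below, is also classical (Kallenberg (2005)).

## 2 The Model

The set of events $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior. Events $\omega^1,\omega^2,\dots$ are drawn independently from a distribution $\mu$ whose density on $\Omega$ lies between two positive constants. After seeing the current event the individual chooses an action in $\{-1,1\}$. She then learns which action was correct. Every mistake costs the same amount.

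The correct action at event $x$ is $\sigma_x$. A *belief* treats $\sigma$ as a random function that is independent of the events, and jointly measurable in $x$ and the underlying state. Let
$$D(x,y)=\Pr\{\sigma_x\ne\sigma_y\}.$$
This function is symmetric and satisfies the triangle inequality. The belief is *continuous* if $D(x,y)\to0$ as $y\to x$, for every $x$. This allows each realization of $\sigma$ to jump, as long as no particular event is singled out as the location of a jump. The belief is *trivial* if $D=0$ almost everywhere.

Planning is taken to be too costly, so that all knowledge comes from experience. What the individual learns does not depend upon what she does. Hence a procedure is *optimal* exactly when, at every date, it minimizes the probability of a mistake among all rules based on the history and the current event.

**Definition 1** *A copying rule tosses a fair coin when there is no experience. Otherwise it selects one past event, as a Borel function of the current and past events, and repeats the action that was correct there.*

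The selection does not use the past correct actions. The nearest neighbor rule for any Borel similarity measure, with ties broken by date, is a copying rule. The measure need not be symmetric or continuous.

For a finite set $S$ of events write $\sigma_S=(\sigma_b)_{b\in S}$. Copying $a\in S$ is a best response at $x$ if and only if $\sigma_aE[\sigma_x\mid\sigma_S]\ge0$ almost surely. Equivalently,
$$E[\sigma_x\sigma_aF]\ge0\quad\text{for every function }F\ge0\text{ of }\sigma_S.\tag{1}$$
We write $E[Y;A]$ for $E[Y\mathbf 1_A]$, and make frequent use of the identity
$$E[\sigma_x\sigma_a;\ \sigma_a\ne\sigma_b]=D(x,b)-D(x,a).\tag{2}$$
The first proposition shows that only the distance $D$ of Baxter and Bartlett (1998) need be considered, and that optimality must hold however its ties are broken.

**Proposition 2** *Suppose the belief is continuous and some copying rule is optimal. Then the rule selects a past event minimizing $D(x,\cdot)$ for almost every history and current event $x$. Moreover, for every $x$ and every finite nonempty $S$:*

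1. *$E\sigma_x=0$, and (1) holds for every $a$ that minimizes $D(x,\cdot)$ on $S$.*
2. *If $a$ and $b$ both minimize $D(x,\cdot)$ on $S$, then $E[\sigma_x\mid\sigma_S]=0$ on the event $\{\sigma_a\neq\sigma_b\}$.*

**Proof.** For almost every $(x,S)$ the selected event $a^*$ satisfies (1). Taking $F=\mathbf 1\{\sigma_{a^*}\ne\sigma_b\}$ and using (2) shows that $a^*$ minimizes $D(x,\cdot)$ on $S$. For any $a\in S$ and $0\le F\le1$, applying (1) and (2) again gives
$$\begin{aligned}
E[\sigma_x\sigma_aF]&=E[\sigma_x\sigma_{a^*}F;\ \sigma_a=\sigma_{a^*}]-E[\sigma_x\sigma_{a^*}F;\ \sigma_a\ne\sigma_{a^*}]\\
&\ge-E[\sigma_x\sigma_{a^*};\ \sigma_a\ne\sigma_{a^*}]\\
&=\min_{b\in S}D(x,b)-D(x,a).
\end{aligned}$$
The first and last expressions are continuous in the events, and $\mu$ has full support. The inequality between them therefore holds everywhere, which gives (1) for every minimizer. Optimality of the coin toss and continuity give $E\sigma_x=0$. Statement 2 follows by applying (1) to both $a$ and $b$. ■

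## 3 When Is There an Optimal Similarity Measure?

Let $\mathbb T$ be the circle of length one, identified with $[0,1)$. Take a fair random sign $\zeta$, a random nonnegative integer $M$, and uniform points $U_1,U_2,\dots$ of $[0,1)$, all independent. Define
$$\tau(s)=\zeta\cdot(-1)^{\#\{j\le M:\ U_j\le s\}}.$$

**Definition 3** *A belief is an index belief if, for some distribution of $M$ and some continuous $\theta:\Omega\to\mathbb T$, the families $(\sigma_x)$ and $(\tau(\theta(x)))$ have the same finite dimensional distributions, and either*

*(i) $M$ is even with probability one, or*

*(ii) $\theta(\Omega)\subset[0,1/2]$.*

Case (ii) has a simple description. Cut the interval $[0,1/2]$ at $M$ uniform points, and toss a separate coin for the correct action on each piece. Each cut is then a switch with probability one half, as the definition requires. Given $M$, the relative lengths of the pieces have the uniform Dirichlet distribution. This resembles MacLeod's finite model, except that the individual is not told where one kind of event ends and the next begins.

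**Proposition 4** *A continuous belief makes some copying rule optimal if and only if it is an index belief. In that case the nearest neighbor rule for the arc distance between $\theta(x)$ and $\theta(y)$ is optimal. If the belief is not trivial, every optimal copying rule almost always selects a nearest event in this distance.*

**Proof of sufficiency and of the last statement.** The first coin toss is optimal because $\zeta$ is fair. Fix a current index value $s$ and a finite set $S$ of past index values, and let $a\in S$ be nearest to $s$. We may suppose $s\notin S$. The point $s$ divides the component $G$ of $\mathbb T\setminus S$ that contains it into arcs of lengths $u\le v$, the first of which ends at $a$.

The product $\tau(s)\tau(a)$ is $-1$ raised to the number of points $U_1,\dots,U_M$ on the first arc. In case (i) this holds because the total number of points is even. In case (ii) it holds because the arc can be taken inside $[0,1/2]$.

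Now condition on $\tau(a)$, on the points outside $G$, and on the number $j$ of points in $G$. This determines $\tau$ on $S$. Since $\tau(a)$ is a fair sign independent of the points, the $j$ points remain independent and uniform on $G$. The conditional mean of $\tau(s)\tau(a)$ is therefore
$$\left(\frac{v-u}{v+u}\right)^{j}\ge0,$$
which gives (1).

Finally, two events at index distance $u\le1/2$ have $D=\frac12\left(1-E(1-2u)^M\right)$. For a nontrivial belief this is strictly increasing in $u$, and the last statement follows from Proposition 2. ■

Necessity is proved in the appendix. The idea is to line up events so that consecutive ones are the same small distance apart. By Proposition 2, an event whose two neighbors disagree is equally likely to side with either. A switch can therefore be moved along the line without changing the probability of the configuration, and this forces the switches to be uniformly placed.

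It also rules out side branches. An event just off the middle of the line must almost always agree with its neighbor on the line. Yet the switches can be reshuffled while the action at the off-line event is held fixed, and this often changes the action at the neighbor. Hence the line fills the whole space. Conditions (i) and (ii) come from requiring the rule to be optimal beyond the last observation, as well as between observations.

**Corollary 5** *Let the belief be continuous.*

1. *If $d\ge2$ and $D(x,y)>0$ whenever $x\ne y$, then no similarity measure makes the nearest neighbor rule optimal.*
2. *If the belief is not trivial and $k\ge3$ is odd, then no similarity measure makes majority vote among the $k$ nearest neighbors optimal.*

**Proof.** In the first case $\theta$ would map a disc continuously and injectively into a circle, which is impossible.

For the second, choose $a,b$ with $D(a,b)>0$, and consider the date with exactly $k$ past events, all of which vote. With positive probability the current event and one past event are close to $a$, and the rest are close to $b$. The vote then errs with probability close to $D(a,b)$, while copying the past event near $a$ errs with probability close to zero. ■

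## 4 Avoidable Mistakes and the Learning Curve

In this section similarity is Euclidean, and the belief need not be continuous. If $a$ is the unique nearest point of $S$ to $x$, let
$$\Delta(x,S)=E\max\{0,-\sigma_aE[\sigma_x\mid\sigma_S]\}=\max_{0\le F\le1}\left(-E[\sigma_x\sigma_aF]\right),\tag{3}$$
where $F$ ranges over functions of $\sigma_S$. This is the error probability of the nearest neighbor rule less that of the best response. The second expression shows that $\Delta$ cannot fall when more distant events are added to $S$.

With $t$ past events, let $L_t$ be the probability that the rule errs. Let $L_t(K)$ be the probability that it errs and the current event lies in $K$. The avoidable part of $L_t$ is
$$R_t=E\,\Delta(\omega^{t+1},\{\omega^1,\dots,\omega^t\})\le L_t.$$

The loss can be traced to configurations of four events.

**Proposition 6** *Let $x,y,z,q$ be distinct events. Suppose $z$ is strictly nearest to $x$ among $y,z,q$, and strictly nearest to $y$ among $x,z,q$. Put $\Delta_x=\Delta(x,\{y,z,q\})$ and $\Delta_y=\Delta(y,\{x,z,q\})$. Then*
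$$|D(x,q)-D(y,q)|\le\big[D(x,y)-D(x,z)+2\Delta_x\big]+\big[D(y,x)-D(y,z)+2\Delta_y\big],\tag{4}$$
*and each bracket is nonnegative.*

**Proof.** Let $\Phi=\frac12(1-E\sigma_x\sigma_y\sigma_z\sigma_q)$. Then $E[\sigma_x\sigma_q;\ \sigma_y\ne\sigma_z]=\Phi-D(x,q)$. Use the two functions $F=\frac12(1\pm\sigma_z\sigma_q)\mathbf 1\{\sigma_y\ne\sigma_z\}$ in (3). Together with (2) they give
$$|\Phi-D(x,q)|\le D(x,y)-D(x,z)+2\Delta_x.$$
Exchanging $x$ and $y$ leaves $\Phi$ unchanged. Adding the two inequalities proves (4). ■

In two dimensions $x,y,z$ can form a nearly equilateral triangle. The differences on the right of (4) are then small on average, while the difference on the left is not, and avoidable errors must make up the gap. On a line no such triangle exists. Averaging over positions, orientations and sizes gives the next result, which is proved in the appendix.

**Proposition 7** *Let $d\ge2$, and let similarity be Euclidean.*

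1. *For each compact $K$ in the interior of $\Omega$ there are positive constants $C,c,t_0$, depending only on $\mu$ and $K$, such that for every belief and every $t\ge t_0$,*
$$L_t(K)\le C\sum_{s\ge t}\frac{R_s}{s}+C\exp(-ct^{1/d}).\tag{5}$$
2. *For every nontrivial belief, $R_t>0$ for all $t\ge3$, and*
$$\liminf_{t\to\infty}\ t^{1/d}\sum_{s\ge t}\frac{R_s}{s}>0.$$

Neither the three cases nor the exponent $1/d$ can be improved. For the first claim, let the correct action start from a fair sign and switch across the hyperplanes of a stationary isotropic Poisson process. Then $E\sigma_x\sigma_y=e^{-\lambda\|x-y\|}$ for some $\lambda>0$. If $S=\{a,b\}$ with $a$ nearest, and $F$ is the indicator of a pair of actions, the left side of (1) is $\frac14(E\sigma_x\sigma_a\pm E\sigma_x\sigma_b)\ge0$. Thus $R_2=0$, and likewise $R_1=0$.

For the second claim, suppose a single hyperplane separates the two actions. A mistake at distance $h$ from it requires an empty ball of radius $h$, which has probability at most $e^{-cth^d}$. Integrating over $h$ gives $R_t\le L_t=O(t^{-1/d})$.

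MacLeod (2003) emphasizes the power law shape of observed learning curves. For such curves the avoidable errors are of the same order as all errors.

**Corollary 8** *Let $d\ge2$, and let similarity be Euclidean. Suppose that $c\,t^{-\beta}\le L_t(K)\le L_t\le Ct^{-\beta}$ for all large $t$, where $c,C,\beta>0$ and $K$ is a compact subset of the interior of $\Omega$. Then*
$$\liminf_{T\to\infty}\ \frac{\sum_{t\le T}R_t}{\sum_{t\le T}L_t}>0.$$

**Proof.** The belief is nontrivial and $R_s\le L_s$, so part 2 of Proposition 7 forces $\beta\le1/d<1$. By (5), $\sum_{s\ge t}R_s/s\ge c't^{-\beta}$ for some $c'>0$ and all large $t$. For a large enough fixed integer $m$, the terms with $s>mt$ sum to at most $c't^{-\beta}/2$. Hence $\sum_{s\le mt}R_s\ge c't^{1-\beta}/2$. Take $t=\lfloor T/m\rfloor$, and note that the denominator is $O(T^{1-\beta})$. ■

## 5 Discussion

### 5.1 On the Assumptions

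The connectedness of the event space is essential to Proposition 4. With finitely many events, any symmetric similarity measure without ties can be rationalized. Rank the pairs of distinct events from most to least similar, and give the pair of rank $k\ge1$ the weight $J_{xy}=3^{-k}$. Let the probability of $\sigma$ be proportional to $1+\sum J_{xy}\sigma_x\sigma_y$, with the sum taken over pairs. At a new event $x$, the conditional mean of $\sigma_x$ has the sign of $\sum_{a\in S}J_{xa}\sigma_a$, and the largest term outweighs all the others together.

The results do not classify discontinuous beliefs under arbitrary similarity measures, and they do not treat noisy feedback. Nor do they cover an individual who revises her similarity measure in the light of past outcomes, as in Gilboa, Lieberman, and Schmeidler (2006). Corollary 5 gives her a reason to consider doing so, since under its conditions no measure fixed in advance is optimal.

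### 5.2 Implications for the Theory of Learning by Doing

Two arguments can be made for following precedent. One is that further thought would not change the decision. The other is that there is no time for further thought. Among continuous beliefs, the first argument is available exactly for the index beliefs. Under any other continuous belief, an individual who always copies one precedent is sometimes choosing an action that she herself regards as probably wrong. Her behavior must then be explained by the cost of deliberating at the moment of choice. For Euclidean similarity in two or more dimensions, Proposition 7 gives a lower bound on what she gives up to avoid that cost.

## References

Bardhi, A. (2024). Attributes: Selective learning and influence. *Econometrica 92*(2), 311–353.

Baxter, J. and P. Bartlett (1998). The canonical distortion measure in feature space and 1-NN classification. In *Advances in Neural Information Processing Systems 10*. MIT Press.

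Breuel, T. M. (2007). On the relationship between the posterior and optimal similarity. arXiv:0712.0130.

Callander, S. (2011). Searching and learning by trial and error. *American Economic Review 101*(6), 2277–2308.

Cover, T. M. and P. E. Hart (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory 13*(1), 21–27.

Cucala, L., J.-M. Marin, C. P. Robert, and D. M. Titterington (2009). A Bayesian reassessment of nearest-neighbor classification. *Journal of the American Statistical Association 104*, 263–273.

Dasgupta, S. and G. So (2024). Online consistency of the nearest neighbor rule. arXiv:2410.23644.

Devroye, L., L. Györfi, and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Gilboa, I., O. Lieberman, and D. Schmeidler (2006). Empirical similarity. *Review of Economics and Statistics 88*(3), 433–444.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

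MacLeod, W. B. (2003). Planning costs and the theory of learning by doing. USC Center for Law, Economics and Organization, Research Paper C03-16.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Zabell, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *Annals of Statistics 10*(4), 1090–1099.

## A Appendix

### A.1 Necessity in Proposition 4

**Proposition** *If a continuous belief makes some copying rule optimal, then it is an index belief.*

**Proof.** If $D\equiv0$, take $M=0$. Otherwise identify events at $D$-distance zero. By continuity this gives a compact connected metric space $(X,D)$ of positive diameter, on which Proposition 2 applies.

*Step 1: a tree with exchangeable switches.* Fix $r>0$, and start with a set $V$ consisting of one point. While some point of $X$ is at distance more than $r$ from $V$, connectedness provides a point at distance exactly $r$ from $V$. Add that point, and join it by an edge to one point of $V$ at distance $r$. By compactness the process stops. The result is a finite tree whose edges have length $r$, whose vertices are at least $r$ apart, and which has a vertex within $r$ of every point of $X$.

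Call an edge a *switch* if the correct actions at its ends differ. We claim:

(E) Along any path in the tree the switch indicators are exchangeable, conditionally on the actions at the first vertex and at all vertices off the path.

Indeed, let $v$ be an interior vertex of the path. Its two neighbors on the path both minimize $D(v,\cdot)$ on $V\setminus\{v\}$. By part 2 of Proposition 2, reversing $\sigma_v$ whenever these neighbors disagree preserves the law of $\sigma_V$. This operation transposes two adjacent switch indicators and fixes the conditioning variables. Adjacent transpositions generate all permutations, which proves (E).

Let $v_0,\dots,v_n$ be a longest path, where $n$ depends on $r$. Let $N_r$ be its number of switches, so that $EN_r=rn$. Given $N_r$, the switches form a uniform subset of that size of the $n$ edges. Let $\chi_k$ be the conditional mean, given $N_r$, of $-1$ raised to the number of switches among the first $k$ edges. Then
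$$D(v_i,v_{i+k})=\psi_r(k):=\tfrac12E[1-\chi_k]\le\Pr\{N_r\ge1\}.$$

Suppose a vertex $z$ is joined to this path at $v_i$ by a branch of $\ell$ edges. Since the path is longest, $\ell\le\min\{i,n-i\}$. Applying (E) to the path from $z$ through $v_i$ to $v_{i+\ell}$ gives
$$D(z,v_i)=\psi_r(\ell).\tag{6}$$
Consequently
$$\operatorname{diam}X\le2r+3\Pr\{N_r\ge1\}.\tag{7}$$
Since $\Pr\{N_r\ge1\}\le rn$, it follows that $n\to\infty$ as $r\to0$.

*Step 2: the number of switches is tight.* For $k\le n/2$, on the event $\{N_r\ge m\}$,
$$|\chi_k|\le(1-2k/n)^m+mN_r/n.\tag{8}$$
To see this, pair edge $j$ with edge $j+k$ for $j\le k$. If some pair contains exactly one switch, exchanging the edges of the first such pair reverses the parity being counted. This is an involution, so $|\chi_k|$ is at most the probability that there is no such pair.

List the switches in random order. If there is no such pair, then either the first $m$ switches all miss the $2k$ paired edges, or one of them is paired with another switch. These events have probabilities at most $(1-2k/n)^m$ and $mN_r/n$, which proves (8).

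Given $\varepsilon>0$, compactness provides $J$ such that among any $J+1$ points of $X$ two are within $\varepsilon$. Apply this to $v_0,v_\ell,\dots,v_{J\ell}$ with $\ell=\lfloor n/(2J)\rfloor$. For small $r$ we obtain $k\in[n/(4J),n/2]$ with $\psi_r(k)\le\varepsilon$. With $m=2J$ the first term in (8) is at most $1/2$, and so
$$\varepsilon\ge\psi_r(k)\ge\tfrac14\Pr\{N_r\ge2J\}-Jr.$$
Thus $\limsup_{r\to0}\Pr\{N_r\ge2J\}\le4\varepsilon$. Along a sequence $r\to0$, the pair $(\sigma_{v_0},N_r)$ therefore converges in law to a pair $(\zeta,N)$ with $N$ finite. By (7), $\Pr\{N\ge1\}>0$. Put
$$g(y)=E\,y^N,\qquad\psi(s)=\tfrac12\big(1-g(1-2s)\big).$$

*Step 3: the path fills the space.* A uniform subset of $\{1,\dots,n\}$ of fixed size, divided by $n$, converges in law to a set of independent uniform points. Hence, for any finite collection of indices $i$ with $i/n$ converging to limits $s$, the actions $\sigma_{v_i}$ converge jointly in law to the corresponding values of
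$$\tau_0(s)=\zeta\cdot(-1)^{\#\{j\le N:\ U_j\le s\}}.$$
Here the uniform points $U_j$ are independent of $(\zeta,N)$. In particular, $\psi_r(k)\to\psi(s)$ whenever $k/n\to s$.

Suppose that along a subsequence $v_i$ has a neighbor $v'$ off the path, with $i/n\to s\in(0,1)$. By (E), the conditional mean of $\sigma_{v_i}$ given $\sigma_{v'}$, $\sigma_{v_0}$ and $N_r$ is $\sigma_{v_0}\chi_i$. Therefore
$$r=D(v',v_i)\ge\tfrac12E\big[1-|\chi_i|\big]\longrightarrow\tfrac12E\big[1-|1-2s|^N\big]>0,$$
a contradiction. So all branches are attached within $o(n)$ edges of an end of the path, and hence have $o(n)$ edges. By (6), the largest distance from a point of $X$ to the path tends to zero.

The maps $\gamma_r(s)=v_{\lfloor ns\rfloor}$ satisfy $D(\gamma_r(s),\gamma_r(s'))\to\psi(|s-s'|)$ uniformly, and $\psi$ is continuous with $\psi(0)=0$. Choose a subsequence along which they converge at every rational $s$. They then converge uniformly to a continuous map $\gamma:[0,1]\to X$, which is onto by the previous paragraph. The process $(\sigma_{\gamma(s)})$ has the finite dimensional distributions of $\tau_0$, and
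$$D(\gamma(s),\gamma(s'))=\psi(|s-s'|).$$

Since $\psi>0$ on $(0,1)$, the map $\gamma$ is injective, except that $\gamma(0)=\gamma(1)$ when $N$ is almost surely even. Finally, $0=E\sigma_{\gamma(s)}=E[\zeta(1-2s)^N]$ for all $s$. Comparing power series coefficients shows that $\zeta$ is fair and independent of $N$.

*Step 4: the distribution of $N$.* Fix $y\in(-1,1)$ with $g'(y)\ne0$, and an integer $m\ge0$. Put $u=(1-y)/2$. For small $h>0$ take the current event $x=\gamma(0)$ and the past events $a_j=\gamma(u+jh)$, $0\le j\le m$. Let
$$F=\prod_{j=1}^m\tfrac12\big(1-\sigma_{a_{j-1}}\sigma_{a_j}\big)$$
be the indicator that their correct actions alternate. The mean of $-1$ raised to the number of points in a set of length $l$ is $g(1-2l)$. Expanding the product therefore gives
$$E[\sigma_x\sigma_{a_0}F]=2^{-m}\sum_{j=0}^m(-1)^j\binom mj g(y-2jh)=h^m\big(g^{(m)}(y)+o(1)\big).$$

Note that $\psi'(u)=g'(y)$. If this is positive, then $a_0$ is $D$-nearest to $x$ for small $h$. If it is negative, then $a_m$ is nearest, and $\sigma_{a_m}F=(-1)^m\sigma_{a_0}F$. Proposition 2 now gives, for every $m\ge0$,
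$$g'(y)>0\ \Rightarrow\ g^{(m)}(y)\ge0,\qquad g'(y)<0\ \Rightarrow\ (-1)^mg^{(m)}(y)\ge0.\tag{9}$$

The function $g'$ is analytic on $(-1,1)$ and positive on $(0,1)$, so its zeros are isolated. By (9) with $m=2$ it is nondecreasing, and so it has at most one zero. Let $y_0\le0$ be that zero, or put $y_0=-1$ if there is none. By (9), $g$ and all its derivatives are nonnegative on $(y_0,1)$. If $y_0>-1$, the odd derivatives are nonpositive to the left of $y_0$, and hence vanish at $y_0$.

We use Bernstein's theorem (Widder (1941), chapter IV): if a function is continuous on $[a,b)$, and it and all its derivatives are nonnegative on $(a,b)$, then it equals its right-hand Taylor series at $a$ throughout $[a,b)$. Put $p=1/(1-y_0)\in[1/2,1]$, so that $p(y-y_0)=1-p+py$. Then $g$ is a power series in $1-p+py$ with nonnegative coefficients. Letting $y\uparrow1$ shows that these sum to one. Thus
$$g(y)=E(1-p+py)^M,\qquad y_0\le y\le1,$$
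for a random nonnegative integer $M$. Either $y_0=-1$ and $p=1/2$, or the odd coefficients vanish and $M$ is even.

*Step 5: the index.* The last formula says that $N$ is distributed as the number of $M$ uniform points of $[0,1]$ that fall in $[0,p]$. Given their number, those points are uniform on $[0,p]$. Hence $(\tau_0(s))$ has the law of $(\tau(ps))$.

Define $\theta(\gamma(s))=ps$ modulo one. This is well defined, because $\gamma(0)=\gamma(1)$ implies that $g$ is even, so that $y_0=0$ and $p=1$. It is continuous because $\gamma$, a continuous surjection between compact metric spaces, is a quotient map. Composing with the projection from $\Omega$ to $X$ gives the index of Definition 3. ■

### A.2 Proof of Proposition 7

Write $A^\rho$ for the closed Euclidean $\rho$-neighborhood of a compact set $A$. The positive constants $C$ and $c$ may change from line to line. In steps 1 to 3 they do not depend on the belief.

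*Step 1: avoidable errors control small configurations.* For $(x,y,z,q)\in\Omega^4$ let $w$ be the largest distance from $x$ to the other three points, and put
$$Q(\rho)=\int_{w\le\rho}\Delta(x,\{y,z,q\})\,w^{-3d}\,dx\,dy\,dz\,dq.$$
Consider the event that exactly three of $s$ past events lie within $s^{-1/d}$ of the current event. That ball has probability at most $C/s$, and more distant events do not lower $\Delta$. So for large $s$,
$$R_s\ge c\binom s3(1-C/s)^{s-3}\int_{w\le s^{-1/d}}\Delta\ \ge\ cs^3\int_{w\le s^{-1/d}}\Delta.\tag{10}$$
If $w^{-d}\ge2t$, the sum of $s^2$ over $t\le s\le w^{-d}$ is at least $cw^{-3d}$. Dividing (10) by $s$ and summing gives, for large $t$,
$$Q\big((2t)^{-1/d}\big)\le C\sum_{s\ge t}R_s/s.\tag{11}$$

*Step 2: averaging the four point inequality.* Fix $\eta>0$. With $\vartheta$ uniform on the unit sphere, define
$$\varphi_A(r)=\int_AE_\vartheta D(x,x+r\vartheta)\,dx,\qquad H(A)=\int_{2.1\eta}^{2.8\eta}\varphi_A(r)\frac{dr}r.$$
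Then $H(A)\le\operatorname{vol}\Omega$. Also $\varphi_A(r)\to0$ as $r\to0$. This follows from the continuity of translations in $L^1$, applied to each realization of $\sigma$, and dominated convergence.

If $A^{4\eta}\subset\Omega$ and $\|h\|\le\eta$, then
$$\int_AD(x,x+h)\,dx\le C_1H(A^\eta),\tag{12}$$
where $C_1$ depends only on $d$. Indeed, since $d\ge2$ there is a point at distance $2.45\eta$ from both $x$ and $x+h$. Every $u$ within $0.3\eta$ of that point is at a distance between $2.1\eta$ and $2.8\eta$ from both. Average the inequality $D(x,x+h)\le D(x,u)+D(x+h,u)$ over these $u$, enlarge the range of $u$ in each term to the full annulus, and integrate over $x$.

Now let $A^{7\eta}\subset\Omega$, and put $A'=A^{3\eta}$. Fix points $x_0,y_0$ at distance one. Choose $\varepsilon\in(0,1/4)$ so that $2C_1\log\frac1{1-\varepsilon}\le\frac12$. Let $z_0$ and $q_0$ satisfy
$$\lambda_1=\|z_0-x_0\|\in(1-\varepsilon,1),\qquad\lambda_2=\|z_0-y_0\|\in(1-\varepsilon,1),$$
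$$\kappa_1=\|q_0-y_0\|\in(2,2.1),\qquad\kappa_2=\|q_0-x_0\|\in(2.8,2.9).$$
For $d\ge2$ these conditions define nonempty bounded open sets.

Proposition 6 applies to every configuration $(x,y,z,q)$ in $\Omega$ obtained from $(x_0,y_0,z_0,q_0)$ by a rotation, a dilation by $r\le\eta$, and a translation. Integrate (4) over the translations with $q\in A$. For these, $x$ and $y$ lie in $A'$. Because the brackets in (4) are nonnegative, we may extend the integral of the first to all $x\in A'$, and that of the second to all $y\in A'$. Averaging over rotations then gives
$$\varphi_A(\kappa_2r)-\varphi_A(\kappa_1r)\le\sum_{i=1}^2\big[\varphi_{A'}(r)-\varphi_{A'}(\lambda_ir)\big]+B(r),$$
where $B(r)$ collects the integrals of $2\Delta_x$ and $2\Delta_y$.

Integrate against $dr/r$ from $\eta_0$ to $\eta$, and let $\eta_0\to0$. The differences telescope, and the terms at $\eta_0$ vanish because $\varphi_A$ and $\varphi_{A'}$ tend to zero. This leaves
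$$H(A)\le\int_{\kappa_1\eta}^{\kappa_2\eta}\varphi_A(r)\frac{dr}r\le\sum_{i=1}^2\int_{\lambda_i\eta}^{\eta}\varphi_{A'}(r)\frac{dr}r+\int_0^\eta B(r)\frac{dr}r.$$
By (12) and the choice of $\varepsilon$, the sum over $i$ is at most $\frac12H(A^{4\eta})$.

It remains to average the last term uniformly over $z_0$ and $q_0$. Consider the part involving $\Delta_x$, with $x$ fixed. The rotation and $dr/r$ give $y$ a constant multiple of the measure $r^{-d}dy$, while $dz_0\,dq_0=r^{-2d}dz\,dq$. Since $w\le3r\le3\eta$, this part is at most $CQ(3\eta)$. The part involving $\Delta_y$ is bounded in the same way, with $y$ fixed. Hence
$$H(A)\le\tfrac12H(A^{4\eta})+CQ(3\eta).\tag{13}$$

*Step 3: proof of (5).* Choose $\delta>0$ with $K^{2\delta}\subset\Omega$, and put $\eta=\frac13(2t)^{-1/d}$. For large $t$, inequality (13) can be iterated $\lfloor\delta/(8\eta)\rfloor$ times starting from $K^\delta$. This gives
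$$H(K^\delta)\le CQ(3\eta)+C\exp(-ct^{1/d}).$$

Let the current event be $x\in K$. Its nearest neighbor is farther than $\delta/2$ with probability at most $e^{-ct}$. On $\|h\|\le\delta/2$, the displacement $h$ to the nearest neighbor has density at most $Ct\exp(-ct\|h\|^d)$. Split $h$ into $\lceil\|h\|/\eta\rceil$ equal steps. The triangle inequality and (12) give
$$\int_KD(x,x+h)\,dx\le C_1(1+\|h\|/\eta)\,H(K^\delta).$$
The integral of $t\exp(-ct\|h\|^d)(1+\|h\|/\eta)$ over $\mathbb R^d$ is bounded independently of $t$. Therefore
$$L_t(K)\le CQ\big((2t)^{-1/d}\big)+C\exp(-ct^{1/d}).\tag{14}$$
Together with (11) this proves part 1.

*Step 4: proof of part 2.* For a nontrivial belief there is a compact convex $K$ in the interior of $\Omega$ with $I=\iint_{K\times K}D>0$. Let $\Lambda$ be its diameter, and put
$$j(h)=\int_{K\cap(K-h)}D(x,x+h)\,dx.$$
Convexity and the triangle inequality give $j(h)\le m\,j(h/m)$ for each positive integer $m$. Hence
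$$I=\int_{\|h\|\le\Lambda}j(h)\,dh\le m^{d+1}\int_{\|h\|\le\Lambda/m}j(h)\,dh.$$

Take $m=\lceil t^{1/d}\rceil$. When $t$ is large, $\|h\|\le\Lambda/m$ and $x,x+h\in K$, the displacement from $x$ to its nearest neighbor has density at least $ct$ at $h$. Thus
$$L_t(K)\ge c\,t\,m^{-d-1}I\ge c\,I\,t^{-1/d}.\tag{15}$$
Combining (15) with (5) gives the lower bound on $\sum_{s\ge t}R_s/s$.

Finally, suppose $R_s=0$ for some $s\ge3$. The argument for (10), applied with a sufficiently small fixed radius $\rho$, shows that $\Delta=0$ almost everywhere on $\{w\le\rho\}$. Then $Q(\rho)=0$, and (14) contradicts (15) for large $t$. ■
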